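# A SHORT CONVERGENCE PROOF FOR THE HYBRID PROJECTION SEMISMOOTH NEWTON ALGORITHM FOR TWO-STAGE STOCHASTIC VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Chen introduced a hybrid projection semismooth Newton algorithm (PSNA) for two-stage stochastic variational inequalities with finitely many scenarios. They proved global convergence under Lipschitz, monotonicity and level-boundedness assumptions, and a superlinear rate under further assumptions of strong regularity, semismoothness and positive definiteness. We give a more elementary proof. One inequality, applied to the Newton point and to a projection point, yields both the rate and the eventual acceptance of every Newton step. The second stage is handled by the classical implicit function theorem. The first stage set, a polyhedron in the original rate theorem, may be any nonempty closed convex set. The same argument proves their P-matrix theorem for semi-linear problems on a box.

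**Key words.** two-stage stochastic variational inequality, semismooth Newton method, extragradient method, error bound, superlinear convergence

**AMS subject classifications.** 90C15, 90C33, 65K15

## 1. Introduction.

Let a random vector take the values $\Xi_\nu=\{\xi_1,\dots,\xi_\nu\}$ with positive probabilities $p_1,\dots,p_\nu$. The associated two-stage stochastic variational inequality (SVI) [3] asks for $x\in\mathbb R^n$ and $y_1,\dots,y_\nu\in\mathbb R^m$ with

$$-\sum_{\ell=1}^\nu p_\ell G(x,y_\ell,\xi_\ell)\in\mathcal N_D(x),\tag{1.1}$$

$$-F(x,y_\ell,\xi_\ell)\in\mathcal N_{C(\xi_\ell)}(y_\ell),\qquad \ell=1,\dots,\nu.\tag{1.2}$$

Here $\mathcal N$ denotes the normal cone and, for each $\xi\in\Xi_\nu$,

- $G(\cdot,\cdot,\xi):\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is Lipschitz continuous;
- $F(\cdot,\cdot,\xi):\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ is of class $C^1$;
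- $C(\xi)$ is a polyhedron, and $D$ is nonempty, closed and convex.

Choose a solution $\hat y(x,\xi)$ of the second stage problem (1.2) for each $x$ and $\xi$, and put

$$\hat G(x,\xi)=G(x,\hat y(x,\xi),\xi),\qquad H(x)=\sum_{\ell=1}^\nu p_\ell\hat G(x,\xi_\ell).\tag{1.3}$$

A solution of (1.1)-(1.2) is then obtained from any solution of the variational inequality (VI)

$$-H(x)\in\mathcal N_D(x).\tag{1.4}$$

Rockafellar and Sun [16] solved monotone SVIs by progressive hedging, with a linear rate in the affine case. Wang and Chen [17] obtained a superlinear rate with PSNA. This method tries a Newton step for (1.4), and takes extragradient steps instead if the residual does not decrease enough. Their main result [17, Theorems 3.2 and 3.3] has two parts, both about an infinite sequence of iterates.

(i) Suppose that $\hat y(\cdot,\xi)$ is Lipschitz, $\hat G(\cdot,\xi)$ is monotone, and the residual has a bounded level set at some positive level. Then all accumulation points solve (1.4). If only finitely many Newton steps are accepted, the sequence converges.

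(ii) Suppose also that the second stage is strongly regular, $D$ is a polyhedron, and, at an accumulation point $x^*$, $G$ is semismooth and the Newton matrices are positive definite. Then the sequence converges to $x^*$ superlinearly.

The proof of (ii) in [17], the only one known to us, obtains the semismoothness of $H$ from a sensitivity theorem for parametric VIs [7, Theorem 5.4.6]. It then estimates the Newton step. To show that this step is accepted, it passes to local strong monotonicity of $H$, invokes the error bound [7, Theorem 2.3.3], and expands the residual by its directional derivative, which is where polyhedrality enters. A separate matrix argument treats semi-linear problems on a box [17, Lemma 4.4 and Theorem 4.5].

This paper simplifies the proof in two ways. First, we allow a perturbation in the Newton subproblem. A projection step solves a perturbed subproblem, so the inequality that estimates the Newton step also gives the error bound. Strong monotonicity of $H$, differentiability of the residual and polyhedrality of $D$ are no longer needed, and the box case follows by working coordinatewise. Second, a continuous selection $\hat y$ is already part of the hypotheses, so no existence or stability theory for parametric VIs is needed. For each active set, $\hat y$ solves a smooth nonsingular system of equations.

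The ingredients have a history. The unperturbed Newton estimate is the one in [17, (3.6)]; see Jiang and Qi [10] for earlier work on Newton's method for nonsmooth VIs. Local analysis through perturbed inclusions was developed by Bonnans [2] and, for semismooth maps, by Izmailov, Kurennoy and Solodov [9]. Comparing a solution with a projection point is the device behind Pang's error bound [12]. The nonsingularity in Lemma 2.1 is contained in Robinson's theorem on normal maps [15], and our proof of it moves into the relative interiors of a face and its normal cone, as does Ioffe's proof of [8, Theorem 5.4]. Proposition 2.2 is an instance of standard semismooth calculus [7, section 7.4], and Lemma 3.1 is due to Korpelevich [11]. A related safeguarded Newton method for contractions is studied in [1]. Our contribution is the shorter route through these ideas. Apart from the implicit function theorem and elementary convexity, the proof of (i) and (ii) quotes only the three basic facts (a)-(c) in section 2.

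Section 2 establishes a first-order expansion of $H$. Section 3 states PSNA and proves the two convergence theorems. Section 4 treats the semi-linear problem, and section 5 concludes.

The norm $\|\cdot\|$ is Euclidean, $I$ is the identity matrix, and $\Pi_D$ is the projector onto $D$. Thus $z=\Pi_D(a)$ if and only if $a-z\in\mathcal N_D(z)$. The normal cone is empty outside $D$. By its definition it is monotone: $(w-w')^T(z-z')\ge0$ whenever $w\in\mathcal N_D(z)$ and $w'\in\mathcal N_D(z')$. Positive definite matrices need not be symmetric. Assumptions are numbered as in [17].

## 2. Properties of the reduced problem (1.4).

Let $K$ be a locally Lipschitz map. Its generalized Jacobian $\partial K(a)$ is the convex hull of the limits of $\nabla K(a^j)$ along differentiability points $a^j\to a$. We use the following facts.

(a) The set $\partial K(a)$ is nonempty, convex and compact. For each $\gamma>0$, all elements of $\partial K(a')$ lie within distance $\gamma$ of $\partial K(a)$ when $a'$ is close to $a$ [5, Proposition 2.6.2].

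(b) If the segment $[a,a']$ lies in the open domain of $K$, then $K(a')-K(a)=U(a'-a)$ for some $U\in\operatorname{conv}\partial K([a,a'])$ [5, Proposition 2.6.5].

(c) If $K$ is semismooth at $a^*$, then $K(a)-K(a^*)-U(a-a^*)=o(\|a-a^*\|)$ as $a\to a^*$, uniformly in $U\in\partial K(a)$; see [13] and [7, Theorem 7.4.3]. No other consequence of semismoothness is used.

Fix an open set $\mathcal D\supseteq D$.

**ASSUMPTION 2.1.** *For every $\xi\in\Xi_\nu$, the selected second stage solution $\hat y(\cdot,\xi)$ is defined and Lipschitz continuous on $\mathcal D$.*

Under this assumption, $\hat G(\cdot,\xi)$ and $H$ are Lipschitz on $\mathcal D$. Let $L_H>0$ be a Lipschitz constant of $H$. The Newton matrices are the elements of

$$\mathcal H(x)=\sum_{\ell=1}^\nu p_\ell\,\partial_x\hat G(x,\xi_\ell).$$

Being a finite weighted sum, $\mathcal H$ also has the properties in (a).

When a single scenario is under discussion, we suppress $\xi$ and write $C=\{y:a_i^Ty\le b_i,\ i=1,\dots,s\}$ and $\mathcal I(x)=\{i:a_i^T\hat y(x)=b_i\}$. Given $x^*\in\mathcal D$, put

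$$y^*=\hat y(x^*),\qquad M=\nabla_yF(x^*,y^*),$$

$$\mathcal K=\{v:\ a_i^Tv\le0\ \text{ for } i\in\mathcal I(x^*),\ \ F(x^*,y^*)^Tv=0\}.$$

The next assumption is Robinson's strong regularity condition [14], in the form used in [17]. There it is imposed at all points of $\mathcal D$. We need it at one point.

**ASSUMPTION 2.2 (at $x^*$).** *For every scenario and every $q\in\mathbb R^m$, exactly one $z$ satisfies $-q-Mz\in\mathcal N_{\mathcal K}(z)$.*

Call a continuous map *piecewise smooth at $x^*$* if there are finitely many $C^1$ maps on a neighborhood of $x^*$, its *pieces*, such that at each point of the neighborhood it agrees with one of them. After shrinking the neighborhood, we may and do discard the pieces that disagree with it at $x^*$.

**LEMMA 2.1.** *If Assumption 2.1 holds and Assumption 2.2 holds at $x^*$, then each $\hat y(\cdot,\xi)$ is piecewise smooth at $x^*$.*

*Proof.* The finitely many sets $X_S=\{x\in\mathcal D:\mathcal I(x)=S\}$ cover $\mathcal D$, so it suffices to find one piece for each $X_S$ whose closure contains $x^*$. Fix such an $S$, and let the columns of $Z$ be a basis of

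$$E=\{v:a_i^Tv=0\ \text{ for } i\in S\}.$$

For $x\in X_S$, the cone $\mathcal N_C(\hat y(x))$ is orthogonal to $E$, so $F(x,\hat y(x))\perp E$. Letting $x\to x^*$ in $X_S$ gives $S\subseteq\mathcal I(x^*)$ and $F(x^*,y^*)\perp E$. Hence, for $x\in X_S\cup\{x^*\}$,

$$\hat y(x)=y^*+Zw\quad\text{for some $w$ with}\quad Z^TF(x,y^*+Zw)=0,$$

and $w\to0$ as $x\to x^*$. If $E=\{0\}$, the required piece is constant. Otherwise the implicit function theorem supplies it, provided that $Z^TMZ$ is nonsingular.

To check this, let $v\in E$ satisfy $Mv\perp E$, so that $Mv=\sum_{i\in S}\mu_ia_i$ for some numbers $\mu_i$. Take any $x\in X_S$ and put $u=\hat y(x)-y^*$. Then $u\in E$, and $a_i^Tu<0$ for $i\in\mathcal I(x^*)\setminus S$. Thus $u+tv\in\mathcal K\cap E$ for all small $t$. Each $a_i$ with $i\in S$ is normal to $\mathcal K$ at these points. With $q=-Mu-\sum_{i\in S}a_i$, we therefore have

$$-q-M(u+tv)=\sum_{i\in S}(1-t\mu_i)a_i\in\mathcal N_{\mathcal K}(u+tv)$$

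for all small $t$. The uniqueness in Assumption 2.2 forces $v=0$. ∎

**PROPOSITION 2.2.** *Let Assumption 2.1 hold and let $x^*\in\mathcal D$. Suppose that, for every $\xi\in\Xi_\nu$, $\hat y(\cdot,\xi)$ is piecewise smooth at $x^*$ and $G(\cdot,\cdot,\xi)$ is semismooth at $(x^*,\hat y(x^*,\xi))$. Then, as $x\to x^*$,*

$$H(x)-H(x^*)-W(x-x^*)=o(\|x-x^*\|)\quad\textit{uniformly in }W\in\mathcal H(x).\tag{2.1}$$

*Proof.* Fix a scenario. Let $x$ be a differentiability point of $\hat G$ near $x^*$, and put $h=x-x^*$. Some piece $y$ agrees with $\hat y$ at $x+t_jh$ for a sequence $t_j\downarrow0$, and hence also at $x$. Write $\varphi=(\cdot,y(\cdot))$.

Apply (b) to $G$ between $\varphi(x)$ and $\varphi(x+t_jh)$, divide by $t_j$, and pass to the limit along a subsequence. By (a), we obtain $U\in\partial G(\varphi(x))$ with

$$\begin{aligned}\nabla\hat G(x)h=U\nabla\varphi(x)h&=U\big(\varphi(x)-\varphi(x^*)\big)+o(\|h\|)\\&=\hat G(x)-\hat G(x^*)+o(\|h\|).\end{aligned}$$

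The second equality holds because $\varphi$ is $C^1$ and $U$ stays bounded, and the third is (c). The errors are uniform because there are finitely many pieces.

Thus, for each $\gamma>0$, the inequality $\|\hat G(x)-\hat G(x^*)-V(x-x^*)\|\le\gamma\|x-x^*\|$ holds with $V=\nabla\hat G(x)$ at all differentiability points in some open ball about $x^*$. Limits and convex combinations extend it to all $x$ in the ball and all $V\in\partial\hat G(x)$. Averaging over the scenarios gives (2.1). ∎

The following assumption is needed only for the global analysis.

**ASSUMPTION 2.3.** *Each map $\hat G(\cdot,\xi)$, and therefore $H$, is monotone on $\mathcal D$.*

## 3. Convergence of the hybrid algorithm.

The residual

$$Q(x)=x-\Pi_D(x-H(x))$$

is Lipschitz under Assumption 2.1, and its zeros are the solutions of (1.4). The extragradient map with step size $\alpha$ is

$$T(x)=\Pi_D\big(x-\alpha H(\pi(x))\big),\qquad\text{where }\ \pi(x)=\Pi_D(x-\alpha H(x)).$$

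**Algorithm 3.1. PSNA [17].**

**Step 0:** Fix $x^0\in D$, $\eta\in(0,1)$, $\alpha\in(0,1/L_H)$ and $\epsilon_0>0$, and start with $k=0$.

**Step 1:** Evaluate $\hat y(x^k,\xi)$ for all scenarios. Terminate if $Q(x^k)=0$.

**Step 2:** Pick $W^k\in\mathcal H(x^k)$ and find a Newton point $\hat x$, that is, a solution of

$$-H(x^k)-(W^k+\epsilon_kI)(\hat x-x^k)\in\mathcal N_D(\hat x).\tag{3.1}$$

If $\|Q(\hat x)\|\le\eta\|Q(x^k)\|$, accept it as $x^{k+1}$ and skip Step 3.

**Step 3:** Take as $x^{k+1}$ the first of $T(x^k),T^2(x^k),\dots$ whose residual has norm at most $\eta\|Q(x^k)\|$.

**Step 4:** Put $\epsilon_{k+1}=\min\{1,\|Q(x^{k+1})\|\}$, increase $k$ by one, and return to Step 1.

Steps 2 and 3 use the same test, so the iterates always satisfy

$$x^k\in D,\qquad\|Q(x^k)\|\le\eta^k\|Q(x^0)\|.\tag{3.2}$$

**LEMMA 3.1 (Korpelevich).** *Let Assumptions 2.1 and 2.3 hold, and let $\bar x$ solve (1.4). For all $x\in D$,*

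$$\|T(x)-\bar x\|^2\le\|x-\bar x\|^2-(1-\alpha^2L_H^2)\|x-\pi(x)\|^2.$$

*Proof.* Write $z=\pi(x)$ and $x^+=T(x)$. The two projections and the monotonicity of $H$ give

$$(x-\alpha H(z)-x^+)^T(\bar x-x^+)\le0,\quad(x-\alpha H(x)-z)^T(x^+-z)\le0,\quad\alpha H(z)^T(\bar x-z)\le0.$$

Twice their sum reads

$$\|x^+-\bar x\|^2-\|x-\bar x\|^2+\|x-z\|^2+\|x^+-z\|^2\le2\alpha(H(x)-H(z))^T(x^+-z).$$

The right side is at most $\alpha^2L_H^2\|x-z\|^2+\|x^+-z\|^2$. ∎

Under Assumptions 2.1 and 2.3, PSNA is well defined whenever (1.4) is solvable. The Jacobians of a monotone map are positive semidefinite, and hence so is $W^k$. Thus (3.1) is a strongly monotone affine VI and has a unique solution. By Lemma 3.1, the points $T^j(x^k)$ accumulate at a fixed point of $\pi$. This point is a zero of $Q$, so Step 3 ends. Solvability is used tacitly in [17, Lemma 3.1] and cannot be omitted there, as $D=\mathbb R$, $H\equiv1$ shows. The theorems below start from an infinite sequence of iterates and need not assume it.

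**ASSUMPTION 3.1.** *The set $\{x\in D:\|Q(x)\|\le\delta\}$ is bounded for some $\delta>0$.*

**THEOREM 3.2.** *Under Assumptions 2.1, 2.3 and 3.1, any infinite sequence $\{x^k\}$ of PSNA iterates is bounded, and its accumulation points solve (1.4). If only finitely many Newton points are accepted, the sequence converges.*

*Proof.* By (3.2), $Q(x^k)\to0$. Hence the sequence is bounded and its accumulation points are zeros of $Q$. Let $\bar x$ be one of them. If Step 3 is used for all large $k$, then $\|x^k-\bar x\|$ is eventually nonincreasing by Lemma 3.1. It tends to zero along a subsequence, so $x^k\to\bar x$. ∎

We now come to the rate. Recall that $D$ is any nonempty closed convex set.

**THEOREM 3.3.** *Let Assumption 2.1 hold, and let $x^*$ be an accumulation point of an infinite sequence $\{x^k\}$ of PSNA iterates. Suppose that Assumption 2.2 holds at $x^*$, that $G(\cdot,\cdot,\xi)$ is semismooth at $(x^*,\hat y(x^*,\xi))$ for every $\xi\in\Xi_\nu$, and that every matrix in $\mathcal H(x^*)$ is positive definite. Then $x^*$ solves (1.4), the Newton point is accepted for all large $k$, and*

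$$x^k\to x^*,\qquad\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).$$

*Proof.* By (3.2), $Q(x^*)=0$, that is, $-H(x^*)\in\mathcal N_D(x^*)$. For $x\in D$ near $x^*$ and $W\in\mathcal H(x)$, put

$$J=W+\min\{1,\|Q(x)\|\}I,\qquad\rho=H(x)-H(x^*)-J(x-x^*).$$

When $x=x^k$, $W=W^k$ and $k\ge1$, the matrix $J$ is the one in (3.1). All estimates below are for $x\to x^*$, uniformly in $W$. Since $Q(x)\to0$, Lemma 2.1 and Proposition 2.2 give $\rho=o(\|x-x^*\|)$. By (a) and the hypothesis on $\mathcal H(x^*)$, the matrices $J$ stay bounded and satisfy $v^TJv\ge\lambda\|v\|^2$ for all $v$, with a fixed $\lambda>0$.

The proof rests on the following implication, valid for all $z,r\in\mathbb R^n$:

$$r-H(x)-J(z-x)\in\mathcal N_D(z)\quad\Longrightarrow\quad\lambda\|z-x^*\|\le\|r\|+\|\rho\|.\tag{3.3}$$

Indeed, put $v=z-x^*$. The normal vector on the left, minus the normal vector $-H(x^*)$, equals $r-\rho-Jv$. The monotonicity of $\mathcal N_D$ therefore gives

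$$\lambda\|v\|^2\le v^TJv\le v^T(r-\rho)\le\|v\|\,(\|r\|+\|\rho\|),\tag{3.4}$$

which proves (3.3).

A Newton point $z=\hat x$ computed from $x$ and $J$ satisfies the premise of (3.3) with $r=0$. Hence

$$\|\hat x-x^*\|=o(\|x-x^*\|).\tag{3.5}$$

The projection point $z=\Pi_D(x-H(x))=x-Q(x)$ has $Q(x)-H(x)\in\mathcal N_D(z)$, so it satisfies the premise with $r=(I-J)Q(x)$. Hence

$$\|x-x^*\|\le\|Q(x)\|+\|z-x^*\|\le\big(1+\lambda^{-1}\|I-J\|\big)\|Q(x)\|+o(\|x-x^*\|).$$

Absorbing the last term gives $\|x-x^*\|=O(\|Q(x)\|)$. Since $Q$ is Lipschitz and vanishes at $x^*$, it follows that

$$\|Q(\hat x)\|=O(\|\hat x-x^*\|)=o(\|x-x^*\|)=o(\|Q(x)\|).\tag{3.6}$$

By (3.5) and (3.6), there is a ball about $x^*$ on which $\|Q(\hat x)\|\le\eta\|Q(x)\|$ and $\|\hat x-x^*\|\le\frac12\|x-x^*\|$. Some $x^k$ with $k\ge1$ lies in this ball. From then on, every Newton point is accepted and at least halves the distance to $x^*$. Thus $x^k\to x^*$, and (3.5) gives the rate. ∎

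*Remark* 3.4. Theorems 3.2 and 3.3 contain the theorems with the same numbers in [17]. Assumptions 2.3 and 3.1 serve to produce the iterates and an accumulation point, and play no role in the rate. In [17, Remark 3.4], polyhedrality of $D$ is relaxed to smooth convex inequality constraints satisfying a constant rank condition. Theorem 3.3 needs no description of $D$ and no constraint qualification.

## 4. The semi-linear problem on a box.

Now let $C(\xi_\ell)=\mathbb R^m_+$ and

$$G(x,y,\xi_\ell)=A(x)+B_\ell y,\qquad F(x,y,\xi_\ell)=M_\ell y+N_\ell x+q_\ell,\tag{4.1}$$

where $A$ is Lipschitz and of class $C^1$ on $\mathcal D$. A Z-matrix has no positive entry off its diagonal. A P-matrix $W$ has positive principal minors; equivalently, $\max_iv_i(Wv)_i>0$ for all $v\ne0$ [6, Theorem 3.3.4].

**ASSUMPTION 4.1.** *Either every $M_\ell$ is a P-matrix, or every $M_\ell$ is a Z-matrix and (1.2) is solvable for all $x\in\mathcal D$.*

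In the first case, $\hat y(x,\xi_\ell)$ is the unique second stage solution [6, Theorem 3.3.7]. In the second, it is the componentwise least element of

$$P_\ell(x)=\{y\ge0:M_\ell y+N_\ell x+q_\ell\ge0\},$$

which exists and is a solution [6, Theorem 3.11.6]. Both selections are Lipschitz in $x$ [4, Corollary 2.1 and Theorem 2.3], so Assumption 2.1 holds. The next theorem contains [17, Theorem 4.5].

**THEOREM 4.1.** *Consider (4.1) under Assumption 4.1, with $D$ a box, possibly unbounded. Let $x^*$ be an accumulation point of an infinite sequence of PSNA iterates, and suppose that $\mathcal H(x^*)$ consists of P-matrices. Then the conclusions of Theorem 3.3 hold.*

*Proof.* The point $\hat y(x,\xi_\ell)$ is a vertex of $P_\ell(x)$. In the P-matrix case, this holds because the principal submatrix of $M_\ell$ on its support is nonsingular. In the Z-matrix case, it holds because a least element is an extreme point. Each vertex solves one of finitely many nonsingular linear systems with constant matrix and right side affine in $x$. Thus $\hat y(\cdot,\xi_\ell)$ is piecewise smooth at $x^*$. Since $G$ is $C^1$ near $(x^*,\hat y(x^*,\xi_\ell))$, Proposition 2.2 applies.

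Define $J$ and $\rho$ as in the proof of Theorem 3.3. By (a), there is a fixed $\lambda>0$ such that $\max_iv_i(Jv)_i\ge\lambda\|v\|^2$ for all $v$ when $x$ is near $x^*$. The normal cone of a box is monotone in each coordinate, so (3.4) can be replaced by

$$\lambda\|v\|^2\le\max_iv_i(Jv)_i\le\max_iv_i(r-\rho)_i\le\|v\|\,(\|r\|+\|\rho\|).$$

This proves (3.3), and the rest of that proof is unchanged. ∎

## 5. Conclusions.

Under the assumptions of Theorem 3.2, global convergence of PSNA follows from its residual test and Korpelevich's inequality. The superlinear rate in Theorems 3.3 and 4.1 follows from the expansion (2.1) and two applications of (3.3). The projector onto $D$ is never differentiated, which is why the positive definite case holds for every nonempty closed convex first stage set.
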